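# What Does the Regret-Loss Learn? A Case Study in Training on Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Liu, Ozdaglar and Zhang proposed training decision-making models with a *regret-loss*, whose simplest form is the mean squared regret on random loss sequences. We ask whether minimizing it controls worst-case regret, under full-information feedback and i.i.d. uniform training losses. For unrestricted models, the answer is yes. For every class of comparator action sequences and any number $d$ of actions, the continuous population minimizer on suitably scaled noise is within a factor 6 of the minimax regret. A factor $3d$, plus an arbitrarily small additive term, holds for general convex decision sets and adversarial contexts from a finite set, with suitably drawn training contexts. For single-layer linear self-attention with a softmax output, the answer is no. For all sufficiently large $d$ and all horizons $T\ge d^5$, every near-minimizer has regret $\Omega(T/\log^2d)$, even in an i.i.d. environment. In particular, Hedge is not the global minimizer, contrary to what the original experiments suggested. Finally, we replace the square by a logarithmic score that needs no external labels. For $T\ge Cd^5$, polynomially many stochastic gradient steps on the value parameters then give, with high probability, worst-case regret $(1+o(1))\sqrt{2T\log d}$ as $d\to\infty$. This constant is optimal.

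## 1 Introduction

An agent built on a large language model (LLM) is trained on a fixed distribution. It may then be deployed against users, markets and other agents that follow no such distribution. Regret is a natural criterion for this situation, because a regret bound holds on every sequence of outcomes. Park et al. (2024) found that pre-trained LLMs often have small regret but fail on some simple sequences. They proposed the *regret-loss* to train these failures away.

The regret-loss is a weighted average of a function of the regret over $N$ random sequences. Its general guarantee lets $N$ tend to infinity and concentrates the weight on the largest regret, so that the samples eventually find the worst case. The practical version takes $N=1$ and squares the regret.

For this version, Park et al. proved that the global minimizer over linear self-attention gives online gradient descent when the decision set is a Euclidean ball and the noise is isotropic. For the probability simplex, where their experiments take place, they conjectured that Hedge is a stationary point. They also reported numerical evidence that it may be a global minimizer.

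It is not clear that this objective should work. On mean-zero noise, all agents have the same expected regret, and the sequences that separate good learners from bad ones almost never occur. This leads to our question:

> *When does minimizing squared regret on pure noise produce an agent with small regret on every sequence?*

**Contributions.** First, we show that the objective is universal when the model is unrestricted (Theorem 1). Its continuous population minimizer is within a factor 6 of minimax for every class of comparator action sequences. This covers static, switching and other dynamic benchmarks. The factor becomes $3d$ for arbitrary convex decision sets and finitely many adversarial contexts.

Second, we show that this fails for the architecture of Park et al. on the simplex, although that architecture contains a minimax-optimal agent (Theorem 2). For sufficiently large $d$ and $T\ge d^5$, every near-minimizer has regret linear in $T$. Using any fixed $N$ with polynomial weights does not help.

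Third, we give a repair (Theorem 3). On noise, the regret-loss is essentially a quadratic score for predicting the best action in hindsight. With the logarithmic score instead, training the value parameters recovers Hedge in polynomial time. As $d\to\infty$, it also recovers the optimal learning rate.

### 1.1 Related Work

**Training for low regret.** Park and Ozdaglar (2026) study the regret-loss and a swap-regret variant for single-layer attention on the simplex, with Gaussian data. To our knowledge, the guarantees available on the simplex concern stationary points. Theorem 2 concerns global minimizers and does not contradict stationarity. Lee et al. (2023) connect optimal-action prediction with posterior sampling. Mohri et al. (2026) study when next-token predictors have low adversarial regret. Anand et al. (2026) observe experimentally that a trained Transformer need not inherit the worst-case guarantee of multiplicative weights.

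**Random playout.** The expected benchmark under a random future is a classical potential function. It appears in Cover (1965), Cesa-Bianchi and Shamir (2011), Rakhlin, Shamir and Sridharan (2012), and Rakhlin and Sridharan (2016). See also Abernethy et al. (2014) and Terenin and Negrea (2025). Theorem 1 uses this potential and claims no new minimax rate. Those works design a policy from the potential. We show that the policy *selected by the training loss* satisfies the same type of inequality.

**Quadratic hedging and random energies.** The least-squares formula for the minimizer is the variance-optimal hedge of Föllmer and Sondermann (1986). We evaluate it using the zero-bias identity of Goldstein and Reinert (1997). Theorems 2 and 3 use the freezing transition of the random energy model (Derrida, 1981) and the noise sensitivity of a Gaussian maximizer (Chatterjee, 2014).

## 2 Preliminaries

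**Notation.** We write $e_a$ for the $a$-th unit vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ may change between lines and depend at most on the noise scale $\sigma$, unless stated otherwise. The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in the model and the permitted horizons.

### 2.1 Online Learning & Regret

Fix a compact convex set $\Pi\subset\mathbb R^d$, a finite context set $\mathcal X$, and a nonempty class $\mathcal F$ of comparators $f=(f_t)_{t\le T}$, with $f_t:\mathcal X\to\Pi$.

At round $t$, an *agent* sees a context $x_t$ and chooses $\pi_t\in\Pi$ as a measurable function of its observations. It then sees the loss vector $\ell_t$. We work with gains $r_t=-\ell_t$ and set $S_t=\sum_{i\le t}r_i$. Define

$$M=\sup_{f\in\mathcal F}\sum_{t=1}^T\langle f_t(x_t),r_t\rangle,\qquad \mathrm{Regret}=M-\sum_{t=1}^T\langle\pi_t,r_t\rangle .$$

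The minimax regret $\mathcal R^\star$ is the infimum over agents of the supremum of the regret over all contexts and all losses in $[-1,1]^d$. A bound on every sequence also covers adaptive adversaries.

In the *Experts Problem*, there are no contexts, $\Pi$ is the simplex, and $\mathcal F$ consists of the $d$ constant actions. There we write $a^\star=\arg\max_aS_T(a)$. It is classical that $\mathcal R^\star/\sqrt{2T\log d}\to1$ as $T\to\infty$ and then $d\to\infty$ (Cesa-Bianchi and Lugosi, 2006).

### 2.2 Self-attention

The single-layer linear self-attention model of Park et al. on the simplex has the form

$$\pi_{t+1}=\mathrm{Softmax}\Big(\sum_{i\le t}\psi(r_i)\Big),\qquad \psi(r)=(Vr+v_c)\,\langle Kr+k_c,\ \mathsf q\rangle ,\tag{1}$$

where the query $\mathsf q$ is a trainable constant vector. Taking $K=0$ and $\langle k_c,\mathsf q\rangle=1$ gives every affine map $\psi$. Hedge with rate $\eta$ is the case $\psi(r)=\eta r$.

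An *attention class* is any set of polynomial maps $\psi:\mathbb R^d\to\mathbb R^d$ of degree at most two that contains all affine maps. Examples are the model above, its multi-head version, and the affine maps alone.

### 2.3 Training Objective: Regret-Loss

During training, all coordinates of all gains are i.i.d. uniform on $[-\sigma,\sigma]$, with variance $s^2=\sigma^2/3$. The regret-loss is

$$\mathcal L=\mathbb E[\mathrm{Regret}^2].$$

More generally, let $R_1,\dots,R_N$ be the regrets on independent training sequences. The polynomial members of the family proposed by Park et al. are

$$\mathcal L_{N,k,q}=\mathbb E\bigg[\frac{\sum_j|R_j|^{q+k}}{\sum_j|R_j|^{k}}\bigg],$$

with $0/0=0$. Thus $\mathcal L=\mathcal L_{1,k,2}$.

## 3 Is Pure Noise Enough? Unrestricted Models

Without contexts, the training data are just noise. With contexts, we must also say how they are drawn. Let $H_t=(x_i,r_i)_{i\le t}$ and fix $\varepsilon\in(0,1]$. Starting from $\Psi_T=M$, define

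$$W_t(H_{t-1},x)=\mathbb E_r\Psi_t(H_{t-1},x,r),\qquad \Psi_{t-1}=(1-\varepsilon)\max_xW_t+\frac{\varepsilon}{|\mathcal X|}\sum_xW_t .\tag{2}$$

The training context $x_t$ is the first maximizer of $W_t$ with probability $1-\varepsilon$, and is uniform otherwise. This rule does not depend on the model being trained.

**Theorem 1 (Universality of noise training).** *Among all agents, $\mathcal L$ has a minimizer that is continuous in the past losses. Every such minimizer satisfies the following bounds, for all contexts and all losses in $[-1,1]^d$.*

1. *Suppose that there are no contexts, $\Pi$ is the simplex, and $\mathcal F\subseteq\{e_1,\dots,e_d\}^T$. If $\sigma=6$, then*
$$\mathrm{Regret}\le\mathbb E_{\rm train}[\mathrm{Regret}]\le6\,\mathcal R^\star .$$
2. *For general $\Pi,\mathcal X,\mathcal F$, if $\sigma=3d$, then*
$$\mathrm{Regret}\le3d\,\big(\mathcal R^\star+\varepsilon T\,\mathrm{diam}(\Pi,\|\cdot\|_1)\big).$$
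*The term containing $\varepsilon$ is absent when there are no contexts.*

The proof is deferred to Appendix B. In part 1, the trained agent's worst-case regret is at most its average regret on the larger training noise. That average is the same for all agents, so the whole training signal comes from the *variance* of the regret.

Changing the benchmark inside the loss changes the algorithm that is learned. For example, the class of sequences with at most $n$ switches gives regret at most $6\sqrt{2(n+1)T\log(dT)}$. By part 2, for fixed $d$, every problem of the form in Section 2.1 is learned at its minimax rate.

## 4 Does Self-Attention Learn Hedge? Failure with Many Actions

We now restrict the model and consider the Experts Problem. Every attention class contains Hedge, so one might expect a similar guarantee.

**Theorem 2 (Near-minimizers have linear regret).** *Fix $\sigma\ge1$. There are $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, all $T\ge d^5$, and every attention class $\mathcal C$. If $\psi\in\mathcal C$ satisfies*

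$$\mathcal L(\psi)\le\inf_{\mathcal C}\mathcal L+\frac{cT}{\log d},$$

*then there is a finitely supported distribution on $[-1,1]^d$ such that, on i.i.d. losses from it,*

$$\mathbb E[\mathrm{Regret}]\ge\frac{cT}{\log^2d}.$$

*Moreover, Hedge does not satisfy the first inequality for any learning rate.*

The choice $\sigma=\sqrt3$ gives identity covariance, as in Conjecture 1 of Park et al. The threshold $d_0$ in our proof is extremely large, so the theorem says nothing about their experiments with $d=32$.

The proof rests on four lemmas, proved in Appendix C. The first identifies what the loss rewards. Define

$$\mathrm{Score}=\frac1T\sum_{t=1}^T\mathbb E_{\rm train}\big[2\pi_t(a^\star)-\|\pi_t\|^2\big].$$

**Lemma 1 (The regret-loss is a quadratic score).** *Uniformly over agents,*
$$\mathcal L=\mathbb E M^2-s^2T\big(\mathrm{Score}+O(T^{-1/2})\big).$$

The next two lemmas show that a model with low regret is close to Hedge, and that such models score poorly.

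**Lemma 2 (Rigidity).** *Let $d\ge3$ and $\epsilon>0$, and let $\epsilon+T^{-1/2}$ be below a sufficiently small absolute constant. Suppose that a bounded map $\psi$ on $[-1,1]^d$ has expected regret at most $\epsilon T$ in every finitely supported i.i.d. environment. Then, on this cube,*
$$\psi(r)=\eta r+\xi(r)+\chi(r)\mathbf 1,\qquad\|\xi(r)\|_\infty\le\omega|\eta|,\tag{3}$$
*for some $\eta\in\mathbb R$, some scalar function $\chi$, and $\omega=C(\epsilon+T^{-1/2})$. If $\psi$ has degree at most two, so does $\xi$.*

**Lemma 3 (Models near Hedge).** *If (3) holds on $[-\sigma,\sigma]^d$ for some $\omega\ge0$, and $T\ge d^5$, then*
$$\mathrm{Score}(\psi)\le o(1/\log d)+C\omega\log d .$$

**Lemma 4 (A model that waits).** *There is $c_1>0$ such that, for large $d$ and $T\ge d^5$, some affine $\psi$ has $\mathrm{Score}(\psi)\ge c_1/\log d$.*

The intuition is as follows. On noise, $a^\star$ becomes predictable only in the last $O(T/\log d)$ rounds, and concentrating earlier is penalized. Hedge cannot switch from diffuse to concentrated play that quickly. An affine model can, by sacrificing a small fraction of its actions to build a clock. It spreads its mass over these actions until the clock runs out, and then follows the leader.

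**Corollary 1 (Other regret-losses).** *Fix $\sigma\ge1$, integers $N,k\ge1$, and $q\ge2$. For sufficiently large $d$ and $T\ge d^5$, every member of an attention class whose loss $\mathcal L_{N,k,q}$ is sufficiently close to the infimum satisfies the regret lower bound of Theorem 2.*

## 5 Provably Recovering Hedge by a Logarithmic Loss

The quadratic score is not convex in the logits, which allows an asymmetric model to win. We therefore consider

$$\mathcal L_{\log}=\mathbb E_{\rm train}\Big[-\frac1T\sum_{t=1}^T\log\pi_t(a^\star)\Big].$$

This loss needs no external labels. The action $a^\star$ is computed from the noise, as it already is when evaluating the regret.

We train only the value parameters in (1), with $K=0$ and $\langle k_c,\mathsf q\rangle=1$. After rescaling, the model is

$$\pi_{t+1}=\mathrm{Softmax}\Big(A\frac{S_t}{\sqrt T}+\frac tT\,b\Big),\qquad\theta=(A,b)\in\mathbb R^{d\times d}\times\mathbb R^d.\tag{4}$$

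No symmetry is imposed on $\theta$. Theorem 2 shows that $\mathcal L$ fails on this same class.

**Theorem 3 (End-to-end guarantee).** *There are an absolute constant $C$ and a sequence $\epsilon_d\to0$ such that the following holds. Let $\sigma=\sqrt3$, $d\ge2$, $T\ge Cd^5$ and $\delta\in(0,1)$.*

1. *Every minimizer of $\mathcal L_{\log}$ over (4) computes Hedge, with rate $(1+o(1))\sqrt{2\log d/T}$.*
2. *Run projected stochastic gradient descent from zero on $n\ge d^CT^4/\delta^2$ fresh noise sequences, as specified in Appendix D. With probability at least $1-\delta$, the averaged iterate satisfies*
$$\mathrm{Regret}\le(1+\epsilon_d)\sqrt{2T\log d}$$
*simultaneously on all loss sequences in $[-1,1]^d$.*

The guarantee therefore holds against an adversary who knows the trained weights. By the standard argument, if such agents play a repeated game with $d$ actions each and payoffs in $[-1,1]$, their time-averaged joint play is an $O(\sqrt{\log d/T})$-approximate coarse correlated equilibrium.

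## 6 Concluding Remarks

The squared regret on noise contains enough information to determine a nearly minimax agent. A restricted model can nevertheless minimize it by giving up the no-regret property, even when an optimal agent is available in the class. Our results have the following limitations.

- Theorem 1 concerns exact population minimizers. A small excess loss need not control behavior on rare histories, and the context rule (2) need not be efficiently computable.
- Theorem 2 is asymptotic in $d$ and concerns global optimization. Whether Hedge is globally optimal for moderate $d$ is not settled here.
- Theorem 3 trains only the value parameters of one layer, at a fixed horizon.
- We do not treat bandit feedback, swap regret or policy regret.

## A Basic Lemmas

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. Put $\gamma_d=\sqrt{2\log d}$ and $m_d=\mathbb E\max_aG_a$. We use the following standard facts.

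- **(F1)** A standardized sum of $n$ training coordinates has distribution function within $C/\sqrt n$ of $\Phi$ (Berry–Esseen). It can also be coupled to a standard normal with mean absolute difference at most $C/\sqrt n$ (Esseen, 1958).
- **(F2)** We have $m_d\le\gamma_d$, $m_d/\gamma_d\to1$, and $\mathrm{Var}(\max_aG_a)\le C/\log d$ (Chatterjee, 2014).
- **(F3)** For measurable $E\subseteq\mathbb R^d$ and $\tau\in[0,1]$, hypercontractivity (Nelson, 1973) gives
$$\mathbb E\big[\mathbb P(\sqrt\tau G+\sqrt{1-\tau}G'\in E\mid G)^2\big]\le\mathbb P(G\in E)^{2/(1+\tau)}.$$
- **(F4)** On gains in $[-B,B]^d$, Hedge has regret at most $(\log d)/\eta+\eta TB^2/2$ (Cesa-Bianchi and Lugosi, 2006).

For $1\le t<T$, write

$$\tau=\frac tT,\qquad X=\frac{S_t}{s\sqrt t},\qquad Y=\frac{S_T-S_t}{s\sqrt{T-t}}.$$

Then $a^\star$ maximizes $\sqrt\tau X+\sqrt{1-\tau}\,Y$.

**Lemma 5 (Gaussian replacement).** *Let each $g_t(X,Y)$ be a sum of $O(d)$ bounded functions, each of total variation $O(1)$ in every variable separately. Replacing $(X,Y)$ by $(G,G')$ changes $T^{-1}\sum_t\mathbb Eg_t$ by $O(d^2/\sqrt T)$. This is $O(d^{-1/2})$ when $T\ge d^5$.*

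*Proof.* Replace the $2d$ independent coordinates one at a time. By integration by parts and (F1), each replacement changes the expectation of each summand by $O(t^{-1/2}+(T-t)^{-1/2})$. Now average over $t$. ∎

We apply this lemma only to products of at most two bounded functions that are monotone in each variable. The round with $t=0$ contributes $O(1/T)$ to the score.

**Lemma 6 (Softmax of a Gaussian vector).**

1. *For all $b\in\mathbb R^d$ and $y\ne0$, we have $\mathbb E\|\mathrm{Softmax}(yG+b)\|^2\ge1-\gamma_d/|y|$.*
2. *Let $u_d(y)=\mathbb E\|\mathrm{Softmax}(yG)\|^2$ and $F_d(y)=\mathbb E\log\sum_ae^{yG_a}$. On $y\ge0$, the function $u_d$ is nondecreasing and, uniformly in $y$,*
$$F_d'(y)=y(1-u_d(y))\ge(1-o(1))\min\{y,\gamma_d\}.$$

*Proof.* For $\pi=\mathrm{Softmax}(yG+b)$, Gaussian integration by parts gives $\mathbb E\langle\pi,G\rangle=y(1-\mathbb E\|\pi\|^2)$. The left side has absolute value at most $m_d$. This proves part 1 and the identity in part 2.

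With $Z(y)=\sum_ae^{yG_a}$, we have $\|\mathrm{Softmax}(yG)\|^2=Z(2y)/Z(y)^2$. This is nondecreasing because $\log Z$ is convex.

Next, $F_d(\gamma_d)\ge\gamma_dm_d$, while Jensen's inequality gives $F_d(y)\le(\gamma_d^2+y^2)/2$. By convexity, for fixed $\rho\in(0,1)$,

$$F_d'(\gamma_d)\ge\frac{F_d(\gamma_d)-F_d((1-\rho)\gamma_d)}{\rho\gamma_d}\ge(1-\rho/2-o(1))\gamma_d .$$

Since $\rho$ is arbitrary, the bound holds at $y=\gamma_d$. It extends to smaller $y$ by monotonicity of $u_d$, and to larger $y$ by monotonicity of $F_d'$. ∎

## B Deferred Proofs in Section 3

**Proof of Theorem 1.**

**Step 1. Identifying the minimizer.** Under the training law, $\Psi_t=\mathbb E[M\mid H_t]$. The gain $r_t$ is independent of $(H_{t-1},x_t)$, with mean zero and covariance $s^2I$. Put

$$p_t=s^{-2}\,\mathbb E_r\big[\Psi_t(H_{t-1},x_t,r)\,r\big].$$

The variables $\langle\pi_t,r_t\rangle$ are martingale differences. Expanding the square therefore gives

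$$\mathcal L=\mathbb EM^2+s^2\sum_t\mathbb E\big[\|\pi_t\|^2-2\langle\pi_t,p_t\rangle\big].\tag{5}$$

Thus an agent is a minimizer exactly when $\pi_t$ is almost surely the Euclidean projection of $p_t$ onto $\Pi$.

The recursion (2) preserves Lipschitz continuity in the gains, so this projection is continuous in them. Every context has conditional probability at least $\varepsilon/|\mathcal X|$, and the gains have positive density on $[-\sigma,\sigma]^d$. A continuous minimizer therefore equals the projection on *every* history with gains in this cube.

**Step 2. A one-round inequality.** Fix $H_{t-1}$ and $x_t$. Write $F(r)=\Psi_t(H_{t-1},x_t,r)$, and drop the index on $p_t$ and $\pi_t$.

As a function of $r_t\in\mathbb R^d$, the benchmark $M$ is convex. It increases by at most $\max_{u\in\Pi}\langle u,v\rangle$ when $r_t$ increases by $v$. Maxima and averages preserve both properties. Hence $F$ is convex and all its subgradients lie in $\Pi$.

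We claim that

$$F(y)-\langle\pi,y\rangle\le\mathbb EF(r)\qquad\text{for all }y\in[-1,1]^d.\tag{6}$$

Choose $g\in\partial F(y)$ and set $B(r)=F(r)-F(y)-\langle g,r-y\rangle\ge0$. Since $\mathbb Er=0$,

$$F(y)-\langle\pi,y\rangle=\mathbb EF-\mathbb EB+\langle g-\pi,y\rangle .$$

It suffices to show that $\|g-\pi\|_1\le\mathbb EB$ for one such $g$.

We have $p-g=s^{-2}\mathbb E[B(r)r]$. As $B\ge0$, every coordinate of this vector has absolute value at most $(3/\sigma)\mathbb EB$. Projection is nonexpansive and $g\in\Pi$, so

$$\|g-\pi\|_1\le\sqrt d\,\|g-p\|\le(3d/\sigma)\,\mathbb EB .$$

This proves (6) in the setting of part 2.

**Step 3. Removing the dimension in part 1.** Here $F(r)=\mathbb E_b\max_a(r_a+b_a)$. The variable $b_a$ is the best past-plus-future gain of a comparator that plays $a$ at round $t$, or $-\infty$ if there is none. The vector $b$ is independent of $r$.

Let $U$ be the distribution function of one training coordinate $z$. For Lipschitz $\varphi$, integration by parts gives

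$$s^{-2}\mathbb E[z\varphi(z)]=\int\varphi'(v)w(v)\,dv,\qquad w=\frac3\sigma\,U(1-U),\tag{7}$$

and $w$ is a probability density.

First fix $b$. Let $j$ maximize $y_a+b_a$ and take $g=e_j$. Put $U_a(v)=U(v-b_a)$ and $P=\prod_{a\ne j}U_a$. Then

$$p_a=\frac3\sigma\int(1-U_a)\prod_{i}U_i\,dv,\qquad\mathbb EB=\int U_j(1-P)\,dv .$$

Therefore

$$1-p_j=\frac3\sigma\int U_j(1-U_j)(1-P)\,dv\le\frac3\sigma\mathbb EB,$$

$$\sum_{a\ne j}p_a=\frac3\sigma\int U_j\,P\sum_{a\ne j}(1-U_a)\,dv\le\frac3\sigma\mathbb EB .$$

The last step uses $P\sum_{a\ne j}(1-U_a)\le1-P$. Indeed, the left side is at most the probability that exactly one of the variables $r_a+b_a$, $a\ne j$, exceeds $v$.

Now average over $b$, taking $g=\mathbb E_be_j\in\partial F(y)$. We obtain $p\ge0$ and, by convexity,

$$\sum_a(g_a-p_a)_+\le\frac3\sigma\mathbb EB,\qquad\sum_a(p_a-g_a)_+\le\frac3\sigma\mathbb EB .$$

The projection onto the simplex has the form $\pi_a=(p_a-\lambda)_+$. So either $\pi\ge p$ or $\pi\le p$ coordinatewise. Since $g$ and $\pi$ both sum to one,

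$$\|g-\pi\|_1=2\sum_a(g_a-\pi_a)_+=2\sum_a(\pi_a-g_a)_+\le\frac6\sigma\mathbb EB$$

in either case. This proves (6) for $\sigma=6$.

**Step 4. Telescoping.** Let $D$ be the $\ell_1$-diameter of $\Pi$. Changing $x_t$ changes $M$ by at most $\sigma D$, and (2) preserves this bound. Hence $W_t(H_{t-1},x_t)\le\Psi_{t-1}+\varepsilon\sigma D$, with no error term when there are no contexts.

By (6), $\Psi_t-\langle\pi_t,r_t\rangle\le W_t$ on every test sequence. Summing over $t$ gives

$$\mathrm{Regret}\le\Psi_0+\varepsilon\sigma DT .$$

Finally, $\Psi_0=\mathbb EM$ is the expected training regret of every agent. Dividing the training gains by $\sigma$ gives an admissible random adversary, against which every agent has expected regret $\Psi_0/\sigma$. Thus $\Psi_0\le\sigma\mathcal R^\star$. ∎

## C Deferred Proofs in Section 4

### C.1 Proof of Lemma 1

By (7), $p_t(a)$ is the conditional probability that $a^\star=a$ when $r_t(a)$ is redrawn from the density $w$. Redrawing changes $r_t(a)$ by at most $2\sigma$. It affects this event only if the sum of the $T-t$ future gains of action $a$ falls in a given interval of length $2\sigma$. By (F1),

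$$\big|p_t(a)-\mathbb P(a^\star=a\mid H_{t-1})\big|\le\frac C{\sqrt{T-t+1}} .$$

Substitute this into (5) and use $\|\pi_t\|_1=1$. ∎

### C.2 Proof of Lemma 2

Put $D_{ab}=\psi_a-\psi_b$, $\lambda=\sup_{a,b,r}|D_{ab}(r)|$ and $\kappa=4/\sqrt T$. If $\lambda=0$, take $\eta=0$ and $\xi=0$. Assume $\lambda>0$.

**Step 1. The logits must favor the best action.** Suppose that, under a finitely supported $\mu$, the mean gain of $a$ exceeds every other mean gain by at least $5\epsilon$. We claim that

$$\mathbb E_\mu D_{ab}\ge-\kappa\lambda\qquad\text{for all }b.\tag{8}$$

Suppose this fails for some $b$. For $t\ge T/2$, Chebyshev's inequality shows that $\sum_{i\le t}D_{ab}(r_i)<0$ with probability at least $7/8$. On that event, $\pi_{t+1}(a)\le1/2$. The expected regret is then at least $5\epsilon\cdot\frac7{16}\cdot\frac{T-1}2$. This exceeds $\epsilon T$ for $T\ge12$, a contradiction.

**Step 2. Each logit difference is nearly linear.** Fix a pair $a\ne b$. Choose $r^\pm$ in the cube with $r^\pm_a-r^\pm_b=\pm2$. Write

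$$D_{ab}(r)=\alpha+\eta_{ab}(r_a-r_b)+E(r),\qquad E(r^\pm)=0 .$$

Then $|\eta_{ab}|\le\lambda/2$. Set $\eta_{ba}=\eta_{ab}$.

Let $v$ equal $1$ at $a,b$ and $-1$ elsewhere. For any $r$ in the cube, let $\nu$ put mass $1/3$ on $r$ and the rest on $r^\pm$. We can choose the remaining weights so that the $\nu$-mean of coordinate $a$ minus coordinate $b$ is either $15\epsilon$ or $-15\epsilon$.

Under $\mu=\frac23\delta_v+\frac13\nu$, both $a$ and $b$ beat all other actions by at least $2/3$. One of them beats the other by $5\epsilon$. Applying (8) for both signs gives

$$\big|2D_{ab}(v)+\alpha+E(r)/3\big|\le\zeta\lambda,\qquad\zeta=3\kappa+8\epsilon .$$

Comparing with $r=r^+$ gives $|E(r)|\le6\zeta\lambda$. Since $D_{ab}(v)=\alpha+E(v)$, we also get $|\alpha|\le5\zeta\lambda$. Hence

$$|D_{ab}(r)-\eta_{ab}(r_a-r_b)|\le11\zeta\lambda .$$

**Step 3. All slopes nearly agree.** For distinct $a,b,j$, evaluate $D_{ab}+D_{bj}+D_{ja}=0$ at $r=e_a$. This gives $|\eta_{ab}-\eta_{aj}|\le33\zeta\lambda$. All slopes are therefore within $66\zeta\lambda$ of $\eta=\eta_{12}$, and

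$$|D_{ab}(r)-\eta(r_a-r_b)|\le143\zeta\lambda .$$

In particular, $\lambda\le2|\eta|+143\zeta\lambda$, so $\lambda\le4|\eta|$ when $\zeta$ is small. Take $\xi_a(r)=D_{a1}(r)-\eta(r_a-r_1)$ and $\chi(r)=\psi_1(r)-\eta r_1$. ∎

### C.3 Proof of Lemma 3

**Step 1. Reduction to Gaussian Hedge with a bias.** If $\eta=0$, the policy is uniform and the score is $1/d$. Otherwise set $\beta=\eta s\sqrt T$, $b=T\,\mathbb E\xi(r)$, and

$$\pi^\circ(x)=\mathrm{Softmax}(\beta\sqrt\tau\,x+\tau b).$$

The model outputs $\pi_{t+1}=\pi^\circ(X+E)$, where $E=(\eta s\sqrt t)^{-1}\sum_{i\le t}(\xi(r_i)-\mathbb E\xi)$.

Let $\alpha=4\omega\sqrt{\log d}/s$. We may assume $\alpha\le1/\sqrt{\log d}$, since otherwise the claimed bound exceeds 1 for a suitable $C$. By Hoeffding's inequality, $\|E\|_\infty\le\alpha/2$ except with probability $2/d$. On this event, both $\pi_{t+1}(a)$ and $\pi_a^\circ(X)$ lie between the two values $\pi_a^\circ(X\pm\alpha e_a)$.

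For Gaussian inputs, a change of density gives

$$\sum_a\mathbb E\big|\pi_a^\circ(G+\alpha e_a)-\pi_a^\circ(G-\alpha e_a)\big|\le2\,\mathbb E\sinh(\alpha\|G\|_\infty)\le C\alpha\sqrt{\log d}.$$

The first inequality uses that all the differences have the same sign. The second uses convexity of $\sinh$ and $\mathbb E\exp(\|G\|_\infty/\sqrt{\log d})\le C$.

The score is 4-Lipschitz in the $\ell_1$ norm of the policy. By Lemma 5, it therefore differs by $O(\omega\log d+d^{-1/2})$ from the average over $\tau\in\{0,1/T,\dots,1-1/T\}$ of

$$\mathbb E\big[2\langle\pi^\circ(G),P_\tau\rangle-\|\pi^\circ(G)\|^2\big].\tag{9}$$

Here $P_\tau(a)$ is the conditional probability, given $G$, that $a$ maximizes $\sqrt\tau G+\sqrt{1-\tau}G'$. It remains to show that this average is at most $o(1/\log d)$, uniformly in $\beta$ and $b$.

By (F3),

$$\mathbb EP_\tau(a)^2\le v(\tau)/d,\qquad v(\tau)=d^{-(1-\tau)/2}.$$

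The averages of $v$ and $\sqrt v$ are at most $2/\log d$ and $4/\log d$, respectively. Fix a small $\epsilon>0$.

**Step 2. Large rates concentrate too early.** Suppose $|\beta|\ge(1+\epsilon)\gamma_d$. By Lemma 6(1),

$$\mathbb E\|\pi^\circ\|^2\ge\Big(1-\frac1{(1+\epsilon)\sqrt\tau}\Big)_+ .$$

The average of the right side is bounded below by a positive constant depending only on $\epsilon$. Since (9) is at most $2v(\tau)-\frac12\mathbb E\|\pi^\circ\|^2$, its average is negative for large $d$.

**Step 3. Small rates do not concentrate on typical actions.** Suppose $|\beta|\le(1+\epsilon)\gamma_d$. Put $\rho=\epsilon^{1/3}$, and let $I$ consist of the $n=\lceil\rho d\rceil$ actions with the largest biases $b_a$.

Since $2\pi^\circ_aP_\tau(a)-(\pi_a^\circ)^2\le P_\tau(a)^2$, the actions in $I$ contribute at most $2\rho v(\tau)$ to (9).

For $a\notin I$, the probability $\pi_a^\circ$ can only increase if we keep just the actions in $I\cup\{a\}$ and remove their biases. Lemma 6(2) and $\gamma_{n+1}/\gamma_d\to1$ then give, for large $d$,

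$$\mathbb E(\pi_a^\circ)^2\le\frac{u_{n+1}((1+\epsilon)\gamma_d)}{n+1}\le\frac{2\epsilon}{\rho d}.$$

By Cauchy–Schwarz, these actions contribute at most $2\sqrt{2\epsilon v(\tau)/\rho}$. The average of (9) is thus at most $16\epsilon^{1/3}/\log d$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

### C.4 Proof of Lemma 4

**Step 1. The model.** Let $n=\lfloor d^{1/3}\rfloor$. Reserve $n$ disjoint groups of $n$ actions each, and choose a representative $a_j$ in group $j$. Call the other actions *active*. For parameters $\Lambda,\vartheta>0$, define the affine map

$$\psi_a(r)=\begin{cases}\Lambda^2\big(r(a_j)-\vartheta s/\sqrt T\big),&a\text{ in group }j,\\ \Lambda\,r(a),&a\text{ active}.\end{cases}$$

Let $\mathcal U_\tau$ be the event $\max_jX(a_j)<\vartheta\sqrt\tau$. As $\Lambda\to\infty$, the policy almost surely converges to the active leader on $\mathcal U_\tau$, and to the uniform distribution on one group otherwise. By dominated convergence, it suffices to score this limit.

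Playing uniformly on a group costs at most $1/n$. The probability that $a^\star$ is not active is $n^2/d$. Also, $\mathcal U_\tau$ is independent of the active gains. By Lemma 5, the score is therefore at least the average of

$$\Phi(\vartheta\sqrt\tau)^n\,\big(2Q(\tau)-1\big),\tag{10}$$

minus $O(d^{-1/3})$. Here $Q(\tau)$ is the probability that $G$ and $Z=\sqrt\tau G+\sqrt{1-\tau}G'$ have the same maximizer among the active coordinates.

**Step 2. The late leader usually wins.** In this step all maxima are over active coordinates. Put $u=1-\tau$. Let $\Delta\ge0$ be the amount by which the maximizer of $G$ falls short of $\max Z$ when evaluated at $Z$. Then

$$\mathbb E\Delta=(1-\sqrt\tau)\,\mathbb E\max G\le\gamma_du .$$

Let $\Gamma$ be the gap between the two largest coordinates of $Z$. For $\alpha>0$, shifting the density of each coordinate in turn gives

$$\mathbb P(\Gamma>\alpha)=\mathbb Ee^{-\alpha\max Z-\alpha^2/2}\ge1-\alpha\gamma_d-\alpha^2/2 .$$

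If the maximizer changes, then $\Delta\ge\Gamma$. Taking $\alpha=\sqrt u$ and applying Markov's inequality to $\Delta$ gives

$$1-Q(\tau)\le2\gamma_d\sqrt u+u/2\le4\sqrt{u\log d}.$$

So $2Q-1\ge1/2$ whenever $u\le u_0:=1/(256\log d)$.

**Step 3. The clock is sharp enough.** Let $g=-\log\Phi$ and $J(u)=n\,g(\vartheta\sqrt{1-u})$. The first factor in (10) is $e^{-J(u)}$. Choose $\vartheta$ so that $J(0)=J_0:=5000$. Then $\vartheta^2\sim\frac23\log d$, so $\frac12\log d\le\vartheta^2\le\log d$ for large $d$.

The inequalities $1-\Phi\le g\le(1-\Phi)/\Phi$ and the Gaussian tail bounds give $-g'(x)/g(x)\ge x$ for $x\ge0$, and $-g'(x)/g(x)\le4x$ for $x\ge1$. Integrating,

$$J(u)\ge J_0e^{\vartheta^2u/2}\quad(u\le1),\qquad J(u)\le J_0e^{2\vartheta^2u}\quad(u\le1/2).$$

For $u\le1/(4J_0\vartheta^2)$, we have both $u\le u_0$ and $J(u)\le J_0+1$. These rounds contribute at least $e^{-J_0-1}/(8J_0\vartheta^2)-O(1/T)$ to the average of (10).

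Only rounds with $u>u_0$ can contribute negatively. Their total has absolute value at most

$$\int_{u_0}^\infty e^{-J_0-J_0\vartheta^2u/2}\,du+O(1/T)\le\frac{2e^{-J_0}}{J_0\vartheta^2}\,e^{-J_0/1024}+O(1/T).$$

Since $2e^{-5000/1024}<1/(16e)$, the average of (10) is at least a positive constant divided by $\log d$. ∎

### C.5 Proof of Theorem 2

Let $\psi$ satisfy the near-optimality condition. By Lemmas 1 and 4, for small $c$ and large $d$,

$$\mathrm{Score}(\psi)\ge\frac{c_1}{2\log d}.\tag{11}$$

Suppose its expected regret is at most $cT/\log^2d$ in every finitely supported i.i.d. environment. Lemma 2 gives (3) on the unit cube, with $\omega\le C(c/\log^2d+T^{-1/2})$.

A polynomial of degree at most two that is bounded by 1 on $[-1,1]$ is bounded by $2\sigma^2$ on $[-\sigma,\sigma]$. Applying this along lines through the origin extends (3) to the training cube, with $\omega$ multiplied by $2\sigma^2$.

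Lemma 3 now gives $\mathrm{Score}(\psi)\le(Cc+o(1))/\log d$, where $C$ does not depend on $c$. For small $c$, this contradicts (11). Lemma 3 with $\omega=0$ also shows that Hedge never satisfies (11). ∎

### C.6 Proof of Corollary 1

Constants here may also depend on $N,k,q$. Write $\mathrm{Regret}/(s\sqrt T)=m+Z$, where $\mathbb EZ=0$. The mean $m$ does not depend on the agent, and $m=m_d+o(1)$ by (F1). The bounded-differences and Azuma inequalities give $\mathbb P(|Z|>z)\le4e^{-cz^2}$ for every agent.

By (F1), $M/(s\sqrt T)$ can be coupled to $\max_aG_a$ so that their difference has $L^1$ norm $O(d^{-3/2})$. The difference also has $L^4$ norm $O(\sqrt{\log d})$. Interpolation and (F2) give $\mathrm{Var}(M)/(s^2T)=O(1/\log d)$. By Lemma 1,

$$\mathbb EZ^2=\frac{\mathrm{Var}(M)}{s^2T}-\mathrm{Score}+O(T^{-1/2}).\tag{12}$$

Let $g(x)=\sum_j|x_j|^{q+k}/\sum_j|x_j|^k$. This function is homogeneous of degree $q$, smooth near $\mathbf 1$, and at most $\|x\|_\infty^q$. With $\bar y$ denoting the average of $y_1,\dots,y_N$, we therefore have, for all $y$,

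$$g(\mathbf 1+y)=1+q\bar y+\frac{q(q+2k-1)}{2N}\sum_jy_j^2-qk\bar y^2+O\Big(\sum_j\big(|y_j|^3+|y_j|^{q+3}\big)\Big).$$

Substitute $y_j=Z_j/m$ for independent copies $Z_j$ of $Z$. Bound the remainder by splitting at $|Z_j|=\sqrt m$ and using the tail estimate. This gives

$$\frac{\mathcal L_{N,k,q}}{(s\sqrt T)^q}=m^q+\kappa\,m^{q-2}\Big[(1+o(1))\,\mathbb EZ^2+o(1/\log d)\Big],$$

where $\kappa=q(q-1)/2+qk(1-1/N)>0$.

By (12), the model of Lemma 4 has $\mathbb EZ^2=O(1/\log d)$. Comparing with that model and using (12) again, every sufficiently accurate minimizer has score at least $(c_1-o(1))/\log d$. It satisfies (11), and the rest of Appendix C.5 applies. ∎

## D Deferred Proofs in Section 5

**Proof of Theorem 3.** Adding a common value to all logits has no effect. We therefore work in the subspace $\mathbf 1^\top A=0$, $\mathbf 1^\top b=0$, which contains every stochastic gradient. The loss is convex in $\theta$. Put $Z_t=S_t/\sqrt T$, $\tau=t/T$ and $P=I-\mathbf 1\mathbf 1^\top/d$.

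**Step 1. The optimal learning rate.** Let $L(\beta)=\mathcal L_{\log}(\beta P,0)$. Exchangeability of the rounds gives $\mathbb EZ_t(a^\star)=\tau\,\mathbb E\max_aZ_T(a)$. Thus

$$L'(\beta)=\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\langle\mathrm{Softmax}(\beta Z_t),Z_t\rangle-\tau\max_aZ_T(a)\Big].$$

For $\beta\ge0$, write $\pi=\mathrm{Softmax}(\beta z)$ and $\varphi(z)=\langle\pi,z\rangle$. Then $\partial_a\varphi=\pi_a(1+\beta(z_a-\varphi))$, so

$$\|\nabla\varphi\|_1\le1+2\beta(\max_az_a-\varphi)\le1+2\log d .$$

The coupling in (F1) therefore gives, uniformly in $\beta\ge0$,

$$L'(\beta)=\int_0^1\sqrt\tau\,F_d'(\beta\sqrt\tau)\,d\tau-\frac{m_d}2+O\Big(\frac{d\log d}{\sqrt T}\Big).\tag{13}$$

Fix $\epsilon\in(0,1)$. Since $F_d'(y)\le y$, expression (13) is negative at $\beta=(1-\epsilon)\gamma_d$ for large $d$. At $\beta=(1+\epsilon)\gamma_d$, Lemma 6 bounds the integral below by

$$(1-o(1))\gamma_d\int_0^1\min\{(1+\epsilon)\tau,\sqrt\tau\}\,d\tau\ge(1-o(1))\gamma_d\Big(\frac12+\frac\epsilon{32}\Big),$$

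so (13) is positive. Hence $L'$ has a zero $\beta^\star=(1+o(1))\gamma_d$.

For each fixed $d$, the main term of (13) increases from $-m_d/2$ to $m_d/6$. Taking $C$ large in $T\ge Cd^5$ thus ensures that $\beta^\star$ exists for all $d\ge2$, and that $\beta^\star/\gamma_d$ lies between two positive absolute constants.

The gradient of $\mathcal L_{\log}$ at $\theta^\star=(\beta^\star P,0)$ is invariant under permutations of the actions. It is therefore a multiple of $(P,0)$, and it vanishes because $L'(\beta^\star)=0$. By convexity, $\theta^\star$ is a global minimizer.

**Step 2. Curvature.** Let $\|\theta-\theta^\star\|\le1/d$, and let $(A',b')$ be a unit direction in our subspace. Put $v=A'Z_t+\tau b'$, whose coordinates sum to zero. The second derivative of the loss in this direction is the average over $t$ of

$$\mathbb E\,\mathrm{Var}_{a\sim\pi_{t+1}}(v_a)\ge\mathbb E\big[\min_a\pi_{t+1}(a)\,\|v\|^2\big].$$

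For $\tau\ge1/2$, we have $\mathbb E\|v\|^2=\tau\|A'\|^2+\tau^2\|b'\|^2\ge1/4$. Also, $\|v\|^2\le\|Z_t\|^2+1$.

By Hoeffding's inequality and Cauchy–Schwarz, the event $\|Z_t\|_\infty>C\sqrt{\log d}$ contributes at most $1/8$ to $\mathbb E\|v\|^2$, for a large absolute $C$. Outside this event, all logits are $O(\log d)$, so $\min_a\pi_{t+1}(a)\ge d^{-C}$.

The second derivative is thus at least $d^{-C}$ on this ball. By convexity, throughout the subspace,

$$\mathcal L_{\log}(\theta)-\mathcal L_{\log}(\theta^\star)\ge d^{-C}\min\{\|\theta-\theta^\star\|,\,1/d\}^2 .\tag{14}$$

The minimizer is therefore unique in the subspace, which proves part 1.

**Step 3. Optimization.** The gradient on one noise sequence is

$$\frac1T\sum_{t=0}^{T-1}(\pi_{t+1}-e_{a^\star})\,(Z_t^\top,\tau).$$

Its expected squared norm is at most $B^2=2(d+1)$. Project onto the ball of radius $\rho=Cd$ about zero, which contains $\theta^\star$, and use step size $\rho/(B\sqrt n)$.

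For a convex objective, the averaged iterate $\bar\theta$ has expected excess loss at most $\rho B/\sqrt n$ (Nemirovski et al., 2009). By (14) and Markov's inequality, $n\ge d^CT^4/\delta^2$ steps ensure

$$\|\bar\theta-\theta^\star\|\le\frac1{dT}$$

with probability at least $1-\delta$.

**Step 4. Worst-case regret.** On this event, write $\bar\theta-\theta^\star=(A',b')$. The trained model is exactly Hedge with rate $\eta=\beta^\star/\sqrt T$, run on the gains

$$\tilde r_t=r_t+\frac{A'r_t+b'/\sqrt T}{\beta^\star}.$$

For every $r_t\in[-1,1]^d$, we have $\|\tilde r_t-r_t\|_\infty=O(1/T)$. By (F4), on every sequence,

$$\mathrm{Regret}\le\frac{\log d}\eta+\frac{\eta T}2+O(1)=\frac12\Big(\frac{\gamma_d}{\beta^\star}+\frac{\beta^\star}{\gamma_d}\Big)\sqrt{2T\log d}+O(1).$$

Step 1 now gives part 2. ∎
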